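# A subgradient double projection method using only half-spaces for nonmonotone variational inequalities in a Hilbert space

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng's subgradient double projection method for variational inequalities projects onto the feasible set $C=\{c\le0\}$ once per iteration, and Zheng asked whether half-spaces can replace this projection. We give a single-loop method in which each projection is onto at most two half-spaces, chosen with the help of stored cuts. It converges strongly when the mapping is continuous and one feasible point satisfies Minty's inequality, on each bounded set, up to an unknown multiple of a prescribed modulus of the constraint violation. These assumptions are weaker than Zheng's and require no monotonicity, weak continuity, Slater point or Lagrange multiplier. A version with fixed memory converges weakly under additional regularity when every solution satisfies the relaxed inequality. In finite dimensions its distance to the solution set tends to zero with no condition on the modulus, provided that this set is nonempty, bounded and consists of Minty solutions. Finally, in dimension at least two, one method with local access to the data can solve all problems described by a family of moduli if and only if a single modulus dominates the family. The necessity holds for randomized methods, and even under a linear error bound for the constraint.

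**MSC:** 47J20; 65K15; 90C33

**Keywords:** variational inequalities; Minty solution; subgradient; double projection algorithm; strong convergence

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $f:H\to H$ is a mapping, and
$$C=\{x\in H\mid c(x)\le0\}$$
is nonempty, where $c:H\to\mathbb R$ is convex and continuous. We put $c_+=\max\{c,0\}$. The arrows $\to$ and $\rightharpoonup$ stand for strong and weak convergence, and $P_D$ is the metric projection onto a nonempty closed convex set $D$.

The variational inequality $VI(C,f)$ asks for $x^*\in C$ with
$$\langle f(x^*),v-x^*\rangle\ge0\quad\text{for all }v\in C.\tag{1.1}$$
Its solution set is $\mathrm{SOL}(C,f)$. A point $p\in C$ is a *Minty solution* if $\langle f(z),z-p\rangle\ge0$ for all $z\in C$. When $f$ is continuous, every Minty solution solves (1.1).

The method of Solodov and Svaiter [2] projects first onto $C$ and then onto the intersection of $C$ with a half-space. In the second projection, Zheng [1] replaced $C$ by the larger set
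$$C(x)=\{v\in H\mid c(x)+\langle\xi(x),v-x\rangle\le0\},\qquad \xi(x)\in\partial c(x).\tag{1.2}$$

**Algorithm 1.1** ([1], in outline) Given $x^k$, compute $y^k=P_C(x^k-\mu f(x^k))$. Use an Armijo search between $x^k$ and $y^k$ to build a half-space $G_k$ that separates $x^k$ from the solutions. Put $x^{k+1}=P_{C(x^k)\cap G_k}(x^k)$.

Theorem 4.1 of [1] asserts weak convergence when a solution exists, $f$ is continuous and bounded on bounded sets, and
$$\langle f(z),z-x^*\rangle\ge0\quad\text{for all }z\in H\text{ and all }x^*\in\mathrm{SOL}(C,f).\tag{1.3}$$
(In [1] this inequality is imposed on a segment starting at an arbitrary point of $H$, which is equivalent.) Two restrictions remain. First, $P_C$ is still computed, and the conclusion of [1] asks whether half-spaces can take its place. Second, (1.3) forces $f(x^*)=0$, as one sees by taking $z=x^*+tv$ and letting $t\downarrow0$.

Methods that avoid $P_C$ go back to Fukushima [3], who used strong monotonicity, Slater's condition and vanishing steps. Bello Cruz and Iusem [4] obtained weak convergence of averages for monotone mappings. Censor, Gibali and Reich [5] proposed an extragradient method with two half-space projections and left its convergence open. Variants of it converge for monotone Lipschitz $f$ and smooth $c$ under a condition linking $f$ and $\nabla c$ [6, 7]. Recently Díaz Millán [8] proved strong convergence to the nearest solution for set-valued monotone operators, given a Slater point and an oracle that approximates the Minty gap. Penalty schemes [9, 10] treat monotone problems without Slater points under a summability condition, which is related in purpose to our assumption (A2) below.

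Without monotonicity, Ye and He [11], Burachik and Díaz Millán [12] and Ye [13] obtained convergence in $\mathbb R^n$ from the existence of a Minty solution. These methods all use $P_C$. Bauschke, Chen and Wang [14] showed that retaining all earlier half-spaces removes the need for demiclosedness in fixed point problems.

The difficulty in dropping $P_C$ is that a half-space built from $f$ at an infeasible point may exclude every solution. We relax that half-space by $\lambda\,\omega(c_+(z))$, where $\omega$ is a fixed modulus, and treat the unknown $\lambda$ as one more coordinate. We prove the following.

- Theorem 4.1 answers Zheng's question. It gives strong convergence using only projections onto two half-spaces. Besides continuity of $f$, it needs only a relaxed form of (1.3) at one point. The method stores its earlier cuts.
- Theorem 6.1 gives weak convergence with fixed memory, if every solution satisfies the relaxed inequality and two regularity assumptions hold. These two assumptions are automatic in $\mathbb R^n$.
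- Theorem 6.2 shows that in $\mathbb R^n$ the fixed-memory method approaches the solution set for every constraint function $c$, if that set is nonempty, bounded and consists of Minty solutions.
- Theorem 7.1 shows that, when $\dim H\ge2$, our first method covers every family of moduli that any local method can cover.

The last result is about convergence in the limit and fixed dimension. In this it differs from the finite-horizon obstruction of Zhang, Chen, Xu and Zhang [15] for zero-respecting methods in simple bilevel optimization.

## 2 Preliminaries

We count the whole space as a half-space, and give $H\times\mathbb R$ its product Hilbert norm. The projection onto a nonempty intersection of two half-spaces has a closed form. For this and the next two lemmas, see [16].

**Lemma 2.1** *Let $D$ be nonempty, closed and convex, and let $y\in D$. Then $y=P_D(a)$ if and only if $\langle a-y,v-y\rangle\le0$ for all $v\in D$. In that case*
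$$\|v-y\|^2\le\|v-a\|^2-\|a-y\|^2\quad\text{for all }v\in D.$$

**Lemma 2.2** (Opial) *Let $S\subseteq H$ be nonempty. If $\|x^k-p\|$ converges for every $p\in S$, and all weak cluster points of $\{x^k\}$ lie in $S$, then $\{x^k\}$ converges weakly to a point of $S$.*

The function $c$ is weakly lower semicontinuous, and $\partial c$ is nonempty and locally bounded. Conversely, a finite convex function with a subgradient at every point, as assumed in [1], is lower semicontinuous and hence continuous. From (1.2),
$$C\subseteq C(x),\qquad c_+(x)=\|\xi(x)\|\operatorname{dist}(x,C(x)).\tag{2.1}$$
Local boundedness of $\partial c$ therefore gives
$$v^k\to\bar v\ \text{ and }\ \bar v\in C(v^k)\text{ for all }k\quad\Longrightarrow\quad\bar v\in C.\tag{2.2}$$

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. For such a function, $\omega(t)/t$ is nonincreasing. A useful example is
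$$\omega_0(t)=\frac1{\ln(1+1/t)}=\int_0^1t^s(1+t)^{1-s}\,ds,\qquad\omega_0(0)=0.$$
The integral shows that $\omega_0$ is concave. Since $\ln(1+x)\le x^\theta/\theta$ for $0<\theta\le1$,
$$\theta t^\theta\le\omega_0(t)\qquad(t\ge0,\ 0<\theta\le1).\tag{2.3}$$

The next lemma is a form of the classical diagonal argument of du Bois-Reymond.

**Lemma 2.3** *Let $\psi_n:[0,\infty)\to[0,\infty)$, $n\ge1$, be bounded and nondecreasing, with $\psi_n(t)\to0$ as $t\downarrow0$. There is a modulus $\omega$ with $\omega(t)\ge t$ such that each $\psi_n$ is at most a constant multiple of $\omega$.*

*Proof* After scaling, $\psi_n\le1$. Choose $t_{n,i}>0$ with $\psi_n(t_{n,i})\le2^{-i}$, and put
$$\omega(t)=t+\sum_{n,i\ge1}2^{-n-i}\min\{1,t/t_{n,i}\}.$$
This is a modulus. If $2^{-i}<\psi_n(t)\le2^{1-i}$, then $t>t_{n,i}$, and so $\psi_n(t)\le2^{n+1}\omega(t)$. □

**Definition 2.1** Let $\omega$ be a modulus. The set $M_\omega$ consists of all $p\in C$ such that, for every bounded $B\subseteq H$, there is $\lambda\ge0$ with
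$$\langle f(z),z-p\rangle\ge-\lambda\,\omega(c_+(z))\quad\text{for all }z\in B.\tag{2.4}$$

Every point of $M_\omega$ is a Minty solution.

## 3 The half-space double projection algorithm

We fix a modulus $\omega$ and use the following hypotheses.

**Assumption**

- (A1) The mapping $f$ is norm-to-norm continuous.
- (A2) The set $M_\omega$ is nonempty.

The assumptions of [1] imply these for every $\omega$, with $\lambda=0$. Here are further sufficient conditions for (A2).

**Proposition 3.1** *Assume (A1), and let $p$ be a Minty solution. (If $f$ is monotone, any solution will do.)*

1. *If $f$ is monotone on $H$, and $-f(p)\in\nu\,\partial c(p)$ for some $\nu\ge0$ with $\nu c(p)=0$, then $p\in M_\omega$ for $\omega(t)=t$ and for $\omega=\omega_0$.*
2. *Suppose that $f$ is monotone on $H$ or Hölder continuous on each bounded set. Suppose also that on each bounded set $\operatorname{dist}(z,C)\le\kappa c_+(z)^\theta$ for some $\kappa>0$ and $\theta\in(0,1]$. Then $p\in M_{\omega_0}$.*
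3. *If $\dim H<\infty$, or if $f$ is monotone on $H$, then $p\in M_\omega$ for some modulus $\omega$.*

*Proof* (1) We have $\langle f(z),z-p\rangle\ge\langle f(p),z-p\rangle\ge-\nu c_+(z)$, and $t\le\omega_0(t)$.

(2) Let $z$ range over a bounded set. Then so does $z'=P_C(z)$. In the monotone case, $\langle f(z),z-p\rangle\ge\langle f(p),z-z'\rangle$. In the Hölder case,
$$\langle f(z),z-p\rangle\ge\langle f(z)-f(z'),z'-p\rangle+\langle f(z),z-z'\rangle.$$
Each right side is at least $-\kappa'(\|z-z'\|^\alpha+\|z-z'\|)$ for some $\kappa'>0$ and $\alpha\in(0,1]$. Apply the error bound and (2.3).

(3) If $\dim H<\infty$, put
$$\psi_n(t)=\sup\{\langle f(z),p-z\rangle\mid\|z-p\|\le n,\ c(z)\le t\}.$$
By compactness and the Minty property, $\psi_n$ is bounded and tends to $0$ as $t\downarrow0$. Lemma 2.3 gives (2.4). If $f$ is monotone, use the upper bound $\langle f(p),p-z\rangle$ in place of $\langle f(z),p-z\rangle$, together with weak compactness and (1.1). □

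**Remark 3.1** (1) In $\mathbb R^n$, every semialgebraic $c$ has the error bound in part (2), by the Łojasiewicz inequality [17]. This includes convex polynomial inequalities and linear matrix inequalities, whether or not they are strictly feasible. The choice $\omega_0$ requires no knowledge of the exponents. An example without a Slater point or a multiplier is $f\equiv(1,0)$ and $c(v)=\max\{v_1^2-v_2,v_2\}$.

(2) Suppose that a point $s$ with $c(s)<0$ is known. Then it suffices that $f$ be continuous on $C$ and have a Minty solution $p$. Use the classical Slater correction (see [8])
$$Q(z)=z+\frac{c_+(z)}{c_+(z)-c(s)}(s-z)\in C,$$
and replace $f$ by $\tilde f(z)=f(Q(z))/(1+\|f(Q(z))\|)$. This continuous mapping gives the same solutions, and
$$\langle\tilde f(z),z-p\rangle\ge-\|z-Q(z)\|\ge-\|z-s\|\,c_+(z)/|c(s)|.$$
Hence (A2) holds with $\omega_0$.

**Algorithm 3.1** Choose $x^0\in H$, $\sigma>0$, $\mu\in(0,1/\sigma)$ and $\gamma\in(0,1)$. Put $j=1$. The iterates are pairs $u^k=(x^k,\lambda_k)\in H\times\mathbb R$.

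*Step 0 (start of run $j$).* Let $R_j$ be the largest power of $2$ that divides $j$. Discard all stored half-spaces. Put $k=0$, $u^0=(x^0,j)$, $y^{-1}=x^0$ and $T_{-1}=H$.

*Step 1.* Among $C(y^{-1}),\dots,C(y^{k-1})$, let $D_k$ be one farthest from $y^{k-1}$. Put
$$a^k=x^k-\mu f(x^k),\qquad y^k=P_{T_{k-1}\cap D_k}(a^k),\qquad T_k=\{v\mid\langle a^k-y^k,v-y^k\rangle\le0\}.$$

*Step 2.* Put $r^k=x^k-y^k$ and $z^k=x^k-\eta_kr^k$, where $\eta_k$ is the largest $\eta\in\{1,\gamma,\gamma^2,\dots\}$ with
$$\eta\|r^k\|\le1,\qquad\langle f(x^k)-f(x^k-\eta r^k),r^k\rangle\le\sigma\|r^k\|^2.\tag{3.1}$$
Put $w_k=\omega(c_+(z^k))$.

*Step 3.* Define
$$H_k=\{(v,\lambda)\mid\langle f(z^k),v-z^k\rangle\le\lambda w_k\},\qquad W_k=\{u\mid\langle u^0-u^k,u-u^k\rangle\le0\}.$$
Among the sets $H_i$ and $C(x^i)\times\mathbb R$ with $0\le i\le k$, let $L_k$ be one farthest from $u^k$. Put $u^{k+1}=P_{W_k\cap L_k}(u^0)$.

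*Step 4.* If $\|x^{k+1}-x^0\|>R_j$, increase $j$ by one and go to Step 0. Otherwise increase $k$ by one and go to Step 1.

**Remark 3.2** (1) An iteration uses two subgradients of $c$, one line search and two explicit projections. Selecting $D_k$ and $L_k$ costs $O(k)$ inner products.

(2) Several ingredients are known. The second test in (3.1) is the one used in [1]. The half-space $T_k$ comes from the subgradient extragradient method [18], and reusing it resembles aggregation in bundle methods [19]. The half-space $W_k$ is Haugazeau's; see [20]. Stored cuts are used in [11, 14], and the farthest stored cut in [13]. The schedule $R_j$ is similar to the universal restart schedule of [21].

## 4 Convergence of the half-space double projection algorithm

Write $d_k=\|a^k-y^k\|$ and, for $k\ge1$,
$$\varepsilon_k=\|a^k-a^{k-1}\|\,(2d_k+\|a^k-a^{k-1}\|).$$

**Lemma 4.1** *For any choice of half-spaces $D_k\supseteq C$ in Step 1, we have $C\subseteq T_{k-1}\cap D_k\subseteq T_k$ and $d_k\le\operatorname{dist}(a^k,C)$. Moreover,*
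$$d_k^2\ge d_{k-1}^2+\operatorname{dist}^2(y^{k-1},D_k)-\varepsilon_k\qquad(k\ge1).\tag{4.1}$$

*Proof* The inclusions follow from Lemma 2.1 by induction, and they give the bound on $d_k$. Since $y^{k-1}=P_{T_{k-1}}(a^{k-1})$ and $y^k\in T_{k-1}$,
$$d_{k-1}^2+\|y^k-y^{k-1}\|^2\le\|y^k-a^{k-1}\|^2\le d_k^2+\varepsilon_k.$$
Finally, $y^k\in D_k$. □

**Lemma 4.2** *Under (A1) and (A2), Algorithm 3.1 is well defined and makes finitely many runs.*

*Proof* Step 1 is well defined by Lemma 4.1. The line search is finite by (A1), and gives $\eta_k=1$ if $r^k=0$.

For $p\in M_\omega$, let $\Lambda_p(R)$ be a constant in (2.4) for the closed ball of radius $R+1$ about $x^0$. In run $j$ we have $\|z^k-x^0\|\le R_j+1$. Hence
$$(p,\lambda)\in H_k\cap(C(x^k)\times\mathbb R)\quad\text{whenever }\lambda\ge\Lambda_p(R_j).\tag{4.2}$$
The set $W_0$ is the whole space, and $W_k\cap L_k\subseteq W_{k+1}$ by Lemma 2.1. By induction, the points in (4.2) lie in every $W_k\cap L_k$. So Step 3 is well defined.

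Fix a power of two $R\ge2\|p-x^0\|$ and an odd multiple $j$ of $R$ with $j\ge\Lambda_p(R)$. Then $R_j=R$. If run $j$ is reached, then throughout that run
$$\|x^{k+1}-x^0\|\le\|u^{k+1}-u^0\|\le\|(p,j)-u^0\|=\|p-x^0\|\le R_j.$$
Thus that run never ends. □

The next lemma shows that one constraint cut per iteration recovers the exact projection in the limit, although the point being projected moves.

**Lemma 4.3** *If $a^k\to\bar a$ in an infinite run of Algorithm 3.1, then $y^k\to P_C(\bar a)$.*

*Proof* Put $D=\bigcap_{i\ge-1}C(y^i)\supseteq C$ and $d=\operatorname{dist}(\bar a,D)$. By induction, $D\subseteq T_k$ for all $k$. Hence $\limsup d_k\le d$, and $\varepsilon_k\to0$.

We claim that $d_k\to d$. This is clear if $d=0$. Otherwise let $0<\rho<\rho'<d$. The closed ball $B$ of radius $\rho'$ about $\bar a$ is weakly compact and misses $D$. It therefore misses $C(y^{-1})\cap\dots\cap C(y^n)$ for some $n$. The weakly lower semicontinuous function $\max_{i\le n}\operatorname{dist}(\cdot,C(y^i))$ then has a minimum $\kappa>0$ on $B$.

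For large $k$, the inequality $d_{k-1}\le\rho$ implies $y^{k-1}\in B$, and thus $\operatorname{dist}(y^{k-1},D_k)\ge\kappa$. By (4.1), for all large $k$,
$$d_{k-1}\le\rho\quad\Longrightarrow\quad d_k^2\ge d_{k-1}^2+\kappa^2/2.$$
Consequently $d_k>\rho$ infinitely often. If $k$ is large and $l<k$ is the last index with $d_l>\rho$, then
$$d_k^2\ge d_{l+1}^2\ge\rho^2-\varepsilon_{l+1}.$$
As $l\to\infty$ with $k$, we get $\liminf d_k\ge\rho$. This proves the claim.

The point $\bar y=P_D(\bar a)$ lies in $T_k$, so
$$\|y^k-\bar y\|^2\le\|a^k-\bar y\|^2-d_k^2\to0.$$
By (2.2), $\bar y\in C$. Since $C\subseteq D$, it follows that $\bar y=P_C(\bar a)$. □

**Theorem 4.1** *Assume (A1) and (A2). Then Algorithm 3.1 has a last run, and in that run $\{x^k\}$ and $\{y^k\}$ converge strongly to the same point of $\mathrm{SOL}(C,f)$.*

*Proof* Consider the last run, which exists by Lemma 4.2. Let $K$ be the intersection of all its sets $H_i$ and $C(x^i)\times\mathbb R$. This closed convex set is nonempty by (4.2), and by induction it lies in every $W_k$. Put $\bar u=(\bar x,\bar\lambda)=P_K(u^0)$.

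Since $u^k=P_{W_k}(u^0)$ and $u^{k+1}\in W_k$,
$$\|u^k-u^0\|^2+\|u^{k+1}-u^k\|^2\le\|u^{k+1}-u^0\|^2\le\|\bar u-u^0\|^2.\tag{4.3}$$
Thus $\|u^{k+1}-u^k\|\to0$. For each fixed half-space $L$ in the definition of $K$, and all large $k$,
$$\operatorname{dist}(u^k,L)\le\operatorname{dist}(u^k,L_k)\le\|u^{k+1}-u^k\|.$$
So every weak cluster point of the bounded sequence $\{u^k\}$ belongs to $K$, and by (4.3) it equals $\bar u$. Weak convergence to $\bar u$ and the bound $\|u^k-u^0\|\le\|\bar u-u^0\|$ give $u^k\to\bar u$.

By (2.2), $\bar x\in C$. By (A1) and Lemma 4.3,
$$y^k\to\bar y=P_C(\bar x-\mu f(\bar x)).$$
Put $\bar r=\bar x-\bar y$. Lemma 2.1 with $v=\bar x$ gives
$$\mu\langle f(\bar x),\bar r\rangle\ge\|\bar r\|^2.\tag{4.4}$$

Suppose that $\bar r\ne0$. For some $m$, both inequalities in (3.1) hold strictly at $(\bar x,\bar r)$ with $\eta=\gamma^m$. By continuity, $\eta_k\ge\gamma^m$ for all large $k$. Along a subsequence, $\eta_k$ therefore equals a constant $\eta>0$. Along it, $z^k\to\bar z=\bar x-\eta\bar r\in C$, so $w_k\to0$. Passing to the limit in the relation $\bar u\in H_k$ gives $\langle f(\bar z),\bar r\rangle\le0$. But (3.1) and (4.4) give
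$$\langle f(\bar z),\bar r\rangle\ge\langle f(\bar x),\bar r\rangle-\sigma\|\bar r\|^2\ge(\mu^{-1}-\sigma)\|\bar r\|^2>0.$$
This contradiction shows that $\bar x=\bar y=P_C(\bar x-\mu f(\bar x))$, which is (1.1). □

**Remark 4.1** The common fixed point problem of [1, Theorem 6.1] is covered too. Let $U:H\to H$ be nonexpansive, with a fixed point in $M_\omega$. Add the half-spaces
$$\{v\mid\|v-Ux^i\|\le\|v-x^i\|\}\times\mathbb R$$
to the list in Step 3. The proofs above apply with $p$ equal to that fixed point. They also give $\|\bar x-Ux^k\|\le\|\bar x-x^k\|\to0$, so $U\bar x=\bar x$.

## 5 The modified algorithm with fixed memory

We now discard the lists of cuts, so that only a fixed number of vectors is kept.

**Algorithm 5.1** Follow Algorithm 3.1 with two changes. In Step 1 take $D_k=C(y^{k-1})$. Replace Step 3 by the following.

*Step 3′.* Put
$$g_k=\min\{\langle f(z^k),x^k-z^k\rangle,\ \|f(z^k)\|^2\},\qquad H_k'=\{(v,\lambda)\mid\langle f(z^k),v-x^k\rangle+g_k\le\lambda w_k\}.$$
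Among $H_k'$, $C(x^k)\times\mathbb R$ and $T_k\times\mathbb R$, let $L_k$ be one farthest from $u^k$. Put $u^{k+1}=P_{L_k}(u^k)$.

Since $(z^k,0)\in H_k\subseteq H_k'$, the algorithm is well defined under (A1).

Call iteration $k$ an *operator step* if $L_k=H_k'$ and $u^k\notin H_k'$. In such a step,
$$x^{k+1}=x^k-t_kf(z^k),\qquad\lambda_{k+1}=\lambda_k+t_kw_k,\qquad t_k=\frac{g_k-\lambda_kw_k}{\|f(z^k)\|^2+w_k^2}.\tag{5.1}$$
In any other step we put $t_k=0$. Then $\lambda_{k+1}=\lambda_k$, and $x^{k+1}$ is the projection of $x^k$ onto a half-space containing $C$. In particular, $\lambda_k$ is nondecreasing and at least $j$ during run $j$.

Write $\Delta_k=\|u^{k+1}-u^k\|$. In an operator step,
$$0<t_k\le1,\qquad\Delta_k^2=t_k(g_k-\lambda_kw_k)\le t_kg_k.\tag{5.2}$$

## 6 Convergence of the modified algorithm

This section uses two further assumptions.

- (A3) On bounded sets, $f$ is uniformly continuous and $\partial c$ is bounded.
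- (A4) If $x^n\rightharpoonup\bar x\in C$ and $\liminf\langle f(x^n),v-x^n\rangle\ge0$ for all $v\in C$, then $\bar x\in\mathrm{SOL}(C,f)$.

Both follow from (A1) when $\dim H<\infty$. Assumption (A4) also holds if $f$ is continuous and monotone on $H$, because $\bar x$ is then a Minty solution. Under (A3), $f$ is bounded on bounded sets.

**Lemma 6.1** *Assume (A3) and (A4). Take any sequence of iterations of Algorithm 5.1, possibly from different runs, and label their data by $n$. If $x^n\rightharpoonup\bar x$, $\Delta_n\to0$ and $\limsup g_n\le0$, then $\bar x\in\mathrm{SOL}(C,f)$.*

*Proof* The points $x^n$ are bounded. By (A3) and Lemma 4.1, so are $f(x^n)$, $d_n$, $y^n$ and $r^n$. The distances from $x^n$ to $C(x^n)$ and to $T_n$ are at most $\Delta_n$. By (2.1), $c_+(x^n)\to0$, so $\bar x\in C$. Also,
$$\mu\langle f(x^n),r^n\rangle=\|r^n\|^2-\langle a^n-y^n,x^n-y^n\rangle\ge\|r^n\|^2-d_n\Delta_n.$$
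Together with (3.1), this gives
$$\langle f(z^n),x^n-z^n\rangle\ge(\mu^{-1}-\sigma)\eta_n\|r^n\|^2-d_n\Delta_n/\mu.$$
The left side either equals $g_n$ or, since $\|x^n-z^n\|\le1$, is at most $\|f(z^n)\|=\sqrt{g_n}$. Hence $\eta_n\|r^n\|^2\to0$.

Suppose that $\|r^n\|\ge\epsilon>0$ along a subsequence. By uniform continuity there is $\delta\in(0,1]$ such that $\|f(x^n)-f(z)\|\le\sigma\epsilon$ whenever $\|z-x^n\|\le\delta$. Along the subsequence, every $\eta$ with $\eta\sup_n\|r^n\|\le\delta$ satisfies (3.1). So $\eta_n$ is bounded away from zero there, a contradiction. Therefore $r^n\to0$.

For $v\in C\subseteq T_n$, the definition of $T_n$ now gives
$$\mu\langle f(x^n),v-x^n\rangle\ge\langle r^n,v-y^n\rangle-\mu\langle f(x^n),r^n\rangle\to0.$$
Apply (A4). □

**Lemma 6.2** *Assume (A3) and (A4). If $\Delta_k\to0$ and $\{\lambda_k\}$ is bounded in an infinite run of Algorithm 5.1, then every weak cluster point of $\{x^k\}$ solves (1.1).*

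*Proof* By Step 4, $\{x^k\}$ is bounded. Hence $\{y^k\}$ is bounded and $d_k\le\bar d$ for some $\bar d$. Uniform continuity gives $\varepsilon_k\to0$.

Let a subsequence of $\{x^k\}$ converge weakly to $\bar x$. For each $N\ge1$, choose an index $k\ge N$ of this subsequence such that $\varepsilon_l\le1/N$ and $\Delta_l\le1/N^2$ for all $l\ge k$. Summing (4.1), we obtain
$$\sum_{n=k}^{k+N-1}\operatorname{dist}^2(y^n,C(y^n))\le\bar d^{\,2}+1.$$
So some $n=n(N)$ in this range satisfies
$$\operatorname{dist}^2(y^n,C(y^n))\le(\bar d^{\,2}+1)/N,\qquad\|x^n-x^k\|\le1/N.$$

Along these indices, $x^n\rightharpoonup\bar x$. By (2.1) and (A3), $c_+(y^n)\to0$ and $c_+(x^n)\to0$. Convexity gives $c_+(z^n)\to0$, and thus $w_n\to0$. Finally, $\operatorname{dist}(u^n,H_n')\le\Delta_n$ implies
$$g_n\le\lambda_nw_n+\Delta_n\bigl(\|f(z^n)\|^2+w_n^2\bigr)^{1/2}\to0.$$
Lemma 6.1 applies. □

**Theorem 6.1** *Assume (A3), (A4) and $\mathrm{SOL}(C,f)=M_\omega\ne\emptyset$. Then Algorithm 5.1 has a last run, and in that run $\{x^k\}$ converges weakly to a solution.*

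*Proof* Let $p$ be a solution and let $\lambda\ge\Lambda_p(R_j)$. By (4.2) and Lemma 4.1, $(p,\lambda)\in L_k$ throughout run $j$. Hence
$$\|u^{k+1}-(p,\lambda)\|^2\le\|u^k-(p,\lambda)\|^2-\Delta_k^2.\tag{6.1}$$
For the index $j$ chosen in Lemma 4.2 we may take $\lambda=j$. Then $\|x^{k+1}-x^0\|\le2\|p-x^0\|\le R_j$, so this run never ends if it is reached. There is therefore a last run.

In the last run, (6.1) shows that $\Delta_k\to0$ and that the nondecreasing sequence $\{\lambda_k\}$ is bounded, hence convergent. By (6.1) again, $\|x^k-p\|$ converges for every solution $p$. Lemmas 6.2 and 2.2 finish the proof. □

**Remark 6.1** In $\mathbb R^n$, the hypotheses of [1] imply those of Theorem 6.1. In any Hilbert space, Theorem 6.1 applies with $\omega(t)=t$ to solvable problems with $f$ monotone on $H$ that satisfy (A3) and Slater's condition, since every solution then has a multiplier. The Slater point need not be known. In contrast with [6, 7], $c$ may be nonsmooth and $f$ need not be Lipschitz.

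In the next theorem the modulus need not be related to the problem in any way.

**Theorem 6.2** *Let $\dim H<\infty$ and assume (A1). Suppose that $S=\mathrm{SOL}(C,f)$ is nonempty and bounded, and that every solution is a Minty solution, as happens when $f$ is pseudomonotone on $C$. Then, for every modulus $\omega$, Algorithm 5.1 has a last run, and in that run $\operatorname{dist}(x^k,S)\to0$.*

*Proof* The set $S$ is compact. Put $\varphi_k=\operatorname{dist}^2(x^k,S)$. Fix $\epsilon>0$ and a power of two $R$. We first derive estimates valid in all runs with $R_j=R$.

There is $\delta>0$ such that $g_k\ge\delta$ in every operator step of these runs with $\varphi_k\ge\epsilon$. Otherwise (5.2) would give a sequence of such steps with $g_n\to0$ and $\Delta_n\to0$. By Lemma 6.1, a subsequence of their points $x^n$ would converge to a point of $S$, which is impossible.

For $\Lambda\ge0$, let $E(\Lambda)$ be the positive part of
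$$\max\{\langle f(z),p-z\rangle-\Lambda\,\omega(c_+(z))\mid\|z-x^0\|\le R+1,\ p\in S\}.$$
Then $E(\Lambda)\to0$ as $\Lambda\to\infty$. Indeed, if not, the maximizers would have a cluster point $(z,p)\in C\times S$ with $\langle f(z),p-z\rangle>0$. Choose $\Lambda$ with $2E(\Lambda)\le\min\{\delta/2,\epsilon\}$, and put
$$\beta_k=\max\{2\Lambda-\lambda_k,0\}\,t_kw_k.$$

In an operator step, let $p\in S$ be nearest to $x^k$. By (5.1),
$$\begin{aligned}\varphi_{k+1}&\le\varphi_k-2t_k\langle f(z^k),x^k-z^k\rangle+2t_k\langle f(z^k),p-z^k\rangle+t_k^2\|f(z^k)\|^2\\&\le\varphi_k-2t_kg_k+2t_k(E(\Lambda)+\Lambda w_k)+t_k(g_k-\lambda_kw_k)\\&\le\varphi_k-t_k(g_k-2E(\Lambda))+\beta_k.\end{aligned}$$
In any other step, $\varphi_{k+1}\le\varphi_k-\Delta_k^2$. Using (5.2), we conclude that in every step
$$\varphi_{k+1}\le\begin{cases}\varphi_k-\tfrac12\max\{\delta t_k,\Delta_k^2\}+\beta_k&\text{if }\varphi_k\ge\epsilon,\\ 2\epsilon+\beta_k&\text{if }\varphi_k<\epsilon.\end{cases}\tag{6.2}$$

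Apply this with $\epsilon=1$ and
$$R\ge\max\{\varphi_0,2\}^{1/2}+\max_{p\in S}\|p-x^0\|.$$
In a run with $R_j=R$ and $j\ge2\Lambda$, all $\beta_k$ vanish. Then (6.2) gives $\varphi_k\le\max\{\varphi_0,2\}$ throughout, so the run never ends. Hence a last run exists.

Now apply (6.2) in the last run, with its own radius and an arbitrary $\epsilon>0$. We have $\sum\beta_k<\infty$, because $\beta_k\le2\Lambda(\lambda_{k+1}-\lambda_k)$, and $\beta_k=0$ once $\lambda_k\ge2\Lambda$.

Suppose that $\varphi_k\ge\epsilon$ for all large $k$. Then $\sum t_k<\infty$ and $\Delta_k\to0$. Since $\{w_k\}$ is bounded, so is $\{\lambda_k\}$. Lemma 6.2 gives a cluster point in $S$, a contradiction. We can therefore choose $l$ with $\varphi_l<\epsilon$ and $\sum_{k\ge l}\beta_k\le\epsilon$. By (6.2), $\varphi_k\le3\epsilon$ for all $k\ge l$. □

## 7 Necessity of a common modulus

By Proposition 3.1(3), every continuous problem in $\mathbb R^n$ with a Minty solution satisfies (A2) for some modulus. We now determine which families of moduli a single method can handle.

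A *problem* is a pair $(f,c)$ as in Section 1 with $f$ continuous. We use a local oracle model in the spirit of Nemirovsky and Yudin [22]. A *local method* for a class of problems assigns to each of them random queries $q^0,q^1,\dots$ and random outputs $x^0,x^1,\dots$ in $H$, on a fixed probability space. At each sample point we require the following: if a second problem agrees with the first near the queries $q^0,\dots,q^{k-1}$ of the first, then both have the same $q^k$ and the same $x^k$.

The method *solves* a problem if its outputs converge weakly to a solution on an event of probability at least $3/4$. There is no restriction on memory or computation. Algorithm 3.1, with subgradients of least norm and outputs repeated between updates, is a deterministic local method.

A family $\Omega$ of moduli is *dominated* if there is a modulus $\omega^*$ such that every $\omega\in\Omega$ is at most a constant multiple of $\omega^*$. The constant may depend on $\omega$. Let $\mathcal P(\Omega)$ be the class of problems with $M_\omega\ne\emptyset$ for some $\omega\in\Omega$. Let $\mathcal P_0(\Omega)$ be the subclass in which $C$ is a segment, $f$ is constant on $C$, and $\operatorname{dist}(\cdot,C)\le2c_+$ on $H$.

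**Theorem 7.1** *Let $\dim H\ge2$, and let $\Omega$ be a nonempty family of moduli. The following are equivalent.*

1. *$\Omega$ is dominated.*
2. *With one fixed modulus, Algorithm 3.1 converges strongly to a solution of every problem in $\mathcal P(\Omega)$.*
3. *Some local method solves every problem in $\mathcal P_0(\Omega)$.*

*Proof* If $\omega^*$ dominates $\Omega$, then $M_\omega\subseteq M_{\omega^*}$ for all $\omega\in\Omega$. So (1) implies (2) by Theorem 4.1. Clearly (2) implies (3). Suppose now that (3) holds and that $\Omega$ is not dominated.

*Step 1: the test problems.* For $\tau\in\mathbb R$ put $\tau_n=4^{-n}\lfloor4^n\tau\rfloor$ and
$$h_\tau(s)=\sup_{n\ge0}\,(1+2^{-n})(|s-\tau_n|-4^{-n}).$$
The $n$th term lies between $(1+2^{-n})(|s-\tau|-2\cdot4^{-n})$ and $(1+2^{-n})|s-\tau|$. So $h_\tau$ is a finite convex function with
$$|s-\tau|\le h_\tau(s)\le2|s-\tau|.$$

We shall use the following property:
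$$\text{if }s_0\ne\tau,\text{ then }h_\tau=h_{\tau_N}\text{ near }s_0\text{ for each sufficiently large }N.\tag{7.1}$$
To prove it, fix $n$ so large that the $n$th term at $s_0$ exceeds $|s_0-\tau|$. The functions $h_\tau$ and $h_{\tau_N}$ have the same terms up to index $N$. Their later terms are at most $(1+2^{-N})(|s-\tau|+4^{-N})$. For large $N\ge n$, this bound is below the $n$th term near $s_0$. This proves (7.1).

Fix orthonormal vectors $e_1,e_2$, and write $z=z_1e_1+z_2e_2+z'$ with $z'\perp e_1,e_2$. For a continuous function $b:\mathbb R\to\mathbb R$, let $[b,\tau]$ be the problem
$$f(z)=b(z_2)e_1,\qquad c(z)=\max\{|z_1|-1,\ h_\tau(z_2),\ \|z'\|\}.$$
Here $C=[-1,1]e_1+\tau e_2$, the mapping $f$ is constant on $C$, and $\operatorname{dist}(z,C)\le\sqrt3\,c(z)$. If $b(\tau)\ne0$, the unique solution has first coordinate $-\operatorname{sign}b(\tau)$. Every solution $p$ satisfies
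$$\langle f(z),z-p\rangle\ge-|b(\tau)|\,c(z)-(|z_1|+1)\,|b(z_2)-b(\tau)|.\tag{7.2}$$

Let $\mathcal B$ be the countable set of continuous piecewise affine functions with finitely many pieces and rational coefficients. Its members are Lipschitz. On bounded intervals, $t$ is at most a constant multiple of any modulus. Hence (7.2) gives $[b,\tau]\in\mathcal P_0(\Omega)$ for all $b\in\mathcal B$ and all $\tau$.

*Step 2: a segment that is never queried.* The second coordinates of all queries on the problems $[b,\tau']$, with $b\in\mathcal B$ and $\tau'$ rational, form a countable family of real random variables. Each has at most countably many atoms. Fix $\tau$ that is an atom of none of them.

For every $b\in\mathcal B$, almost surely no query on $[b,\tau]$ has second coordinate $\tau$. Indeed, suppose that $q^k$ is the first such query. By (7.1) and locality, $q^k$ is also the $k$th query on $[b,\tau_N]$ for large $N$. The sample point therefore lies in a countable union of null events.

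*Step 3: a tree of mappings.* Let $\pi=(m_1,\dots,m_n)$ be a finite, strictly increasing sequence of positive integers. We allow $n=0$ and put $m_0=0$. Write $v_\pi=(-1)^n2^{-m_n}$, and let $\pi m$ denote the extension of $\pi$ by an integer $m>m_n$. We define functions $b_\pi\in\mathcal B$ with $b_\pi(\tau)=v_\pi$, starting from $b_\emptyset\equiv1$.

Suppose that $b_\pi$ is given. The method solves $[b_\pi,\tau]$, whose solution has first coordinate $(-1)^{n+1}$. By this fact and Step 2, we can choose first $N_\pi\ge n$ and then $\rho_\pi>0$ so that, on this problem, the event
$$A_\pi=\bigl\{(-1)^{n+1}x_1^{N_\pi}>\tfrac12\ \text{ and }\ |q_2^i-\tau|>\rho_\pi\text{ for all }i<N_\pi\bigr\}$$
has probability at least $7/10$. We take $\rho_\pi$ no larger than the radii chosen for the initial segments of $\pi$.

Choose $\chi_\pi\in\mathcal B$ with values in $[0,1]$, equal to $1$ for $|s-\tau|\le\rho_\pi/2$ and to $0$ for $|s-\tau|\ge\rho_\pi$. For each $m>m_n$, put
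$$b_{\pi m}=b_\pi+(v_{\pi m}-v_\pi)\chi_\pi.$$

*Step 4: the choice of a branch.* We use a boundedness argument of a kind familiar from descriptive set theory; compare [23]. For each $\pi$, let
$$\Omega_\pi=\{\omega\in\Omega\mid\omega(\rho_{\pi m})<2^{-m}\text{ for all }m>m_n\}.$$
Put $\psi_\pi(t)=\sup_{\omega\in\Omega_\pi}\min\{1,\omega(t)\}$, with the value $0$ if $\Omega_\pi$ is empty. Since $\psi_\pi(\rho_{\pi m})\le2^{-m}$, Lemma 2.3 applies to these countably many functions. It gives a modulus $\omega^*$ with $\omega^*(t)\ge t$.

Each $\omega\in\Omega_\pi$ is at most a multiple of $\omega^*$ near zero. Away from zero the same holds because $\omega(t)/t$ is nonincreasing. So $\bigcup_\pi\Omega_\pi$ is dominated, and some $\omega\in\Omega$ lies in none of the sets $\Omega_\pi$. For this $\omega$ we can choose $m_1<m_2<\cdots$ successively so that, with $\pi_n=(m_1,\dots,m_n)$,
$$2^{-m_n}\le\omega(\rho_{\pi_n})\qquad(n\ge1).$$
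Including $n=0$, we have $2^{-m_n}\le\kappa\,\omega(\rho_{\pi_n})$ for all $n$, with a fixed $\kappa\ge1$.

*Step 5: the limit problem.* The functions $b_{\pi_n}$ converge uniformly to a continuous function $b$ with $b(\tau)=0$, and
$$b(s)=\sum_{n\ge0}(v_{\pi_{n+1}}-v_{\pi_n})\,(\chi_{\pi_n}(s)-1).$$
If some term is nonzero, let $n$ be the first such index. Then $|s-\tau|>\rho_{\pi_n}/2$, and so
$$|b(s)|\le3\cdot2^{-m_n}\le3\kappa\,\omega(2|s-\tau|)\le6\kappa\,\omega(|s-\tau|).$$
By (7.2), $[b,\tau]\in\mathcal P_0(\Omega)$.

On the open set $\{|s-\tau|>\rho_{\pi_n}\}$ we have $b=b_{\pi_n}$. By locality, on the event $A_{\pi_n}$ the output with index $N_{\pi_n}$ is the same for $[b,\tau]$ as for $[b_{\pi_n},\tau]$.

With probability at least $7/10$, the event $A_{\pi_n}$ occurs for infinitely many even $n$. The same is true for odd $n$. Hence, with probability at least $2/5$, the first coordinate of the output on $[b,\tau]$ is infinitely often below $-1/2$ and infinitely often above $1/2$. The outputs thus converge weakly with probability at most $3/5$, contrary to (3). □

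**Corollary 7.1** *No local method solves all problems in $\mathbb R^2$ for which $f$ is continuous, $f$ is constant on $C$, $C$ is a segment, and $\operatorname{dist}(\cdot,C)\le2c_+$.*

*Proof* If $\omega^*$ is a modulus, then so is $\sqrt{\omega^*}$, and it is not bounded by a multiple of $\omega^*$. So the family of all moduli is not dominated. Apply Theorem 7.1. □

**Remark 7.1** The problems in Corollary 7.1 satisfy the assumptions of Solodov and Svaiter [2]. Under those assumptions alone, local information about $f$ and $c$ therefore cannot replace exact projections. These problems also satisfy the hypotheses of Theorem 6.2, so its conclusion cannot be strengthened to convergence to a point. The obstruction depends on the lack of monotonicity outside $C$: if $f$ is monotone on all of $H$, the same error bound gives convergence by Proposition 3.1(2) and Theorem 4.1.

## 8 Conclusion

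The first projection of the subgradient double projection method can be replaced by a projection onto two half-spaces. With stored cuts, continuity and one point of $M_\omega$ give strong convergence. In dimension at least two, no local method covers a family of moduli that this method cannot cover. With fixed memory we obtain weak convergence under the stronger assumptions of Theorem 6.1, and convergence to the solution set under those of Theorem 6.2. We have not obtained rates. It would be useful to know how they depend on $\omega$, and whether the restarts can be avoided.

## References

1. Zheng, L: The subgradient double projection method for variational inequalities in a Hilbert space. Fixed Point Theory Appl. **2013**, 136 (2013)
2. Solodov, MV, Svaiter, BF: A new projection method for variational inequality problems. SIAM J. Control Optim. **37**, 765–776 (1999)
3. Fukushima, M: A relaxed projection method for variational inequalities. Math. Program. **35**, 58–70 (1986)
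4. Bello Cruz, JY, Iusem, AN: An explicit algorithm for monotone variational inequalities. Optimization **61**, 855–871 (2012)
5. Censor, Y, Gibali, A, Reich, S: Extensions of Korpelevich's extragradient method for the variational inequality problem in Euclidean space. Optimization **61**, 1119–1132 (2012)
6. Cao, Y, Guo, K: On the convergence of inertial two-subgradient extragradient method for variational inequality problems. Optimization **69**, 1237–1253 (2020)
7. Alakoya, TO, Mewomo, OT: Strong convergent inertial two-subgradient extragradient method for finding minimum-norm solutions of variational inequality problems. Netw. Spat. Econ. **24** (2024)
8. Díaz Millán, R: A projection-free algorithm for variational inequalities in Hilbert spaces with strong convergence. arXiv:2606.17640 (2026)
9. Attouch, H, Czarnecki, M-O, Peypouquet, J: Prox-penalization and splitting methods for constrained variational problems. SIAM J. Optim. **21**, 149–173 (2011)
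10. Boţ, RI, Csetnek, ER: Forward-backward and Tseng's type penalty schemes for monotone inclusion problems. arXiv:1306.0352 (2013)
11. Ye, M, He, Y: A double projection method for solving variational inequalities without monotonicity. Comput. Optim. Appl. **60**, 141–150 (2015)
12. Burachik, RS, Díaz Millán, R: A projection algorithm for non-monotone variational inequalities. Set-Valued Var. Anal. **28**, 149–166 (2020)
13. Ye, M: An infeasible projection type algorithm for nonmonotone variational inequalities. Numer. Algorithms **89**, 1723–1742 (2022)
14. Bauschke, HH, Chen, J, Wang, X: A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition. arXiv:1211.1639 (2012)
15. Zhang, H, Chen, L, Xu, J, Zhang, J: Functionally constrained algorithm solves convex simple bilevel problems. arXiv:2409.06530 (2024)
16. Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
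17. Bochnak, J, Coste, M, Roy, M-F: Real Algebraic Geometry. Springer, Berlin (1998)
18. Censor, Y, Gibali, A, Reich, S: The subgradient extragradient method for solving variational inequalities in Hilbert space. J. Optim. Theory Appl. **148**, 318–335 (2011)
19. Kiwiel, KC: An aggregate subgradient method for nonsmooth convex minimization. Math. Program. **27**, 320–341 (1983)
20. Bauschke, HH, Combettes, PL: A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces. Math. Oper. Res. **26**, 248–264 (2001)
21. Luby, M, Sinclair, A, Zuckerman, D: Optimal speedup of Las Vegas algorithms. Inf. Process. Lett. **47**, 173–180 (1993)
22. Nemirovsky, AS, Yudin, DB: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
23. Kechris, AS: On a notion of smallness for subsets of the Baire space. Trans. Am. Math. Soc. **229**, 191–207 (1977)
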